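\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ze}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\Mon}{\mathcal{A}}
\newcommand{\Post}{\mathbf{Post}}
\newcommand{\code}{\mathsf{k}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\begin{abstract}
Symbolic models whose states are input sequences avoid gridding the state space of an incrementally stable stochastic system. However, they certify only moments of the state at single instants, and their controllers take no measurements. We construct symbolic models that preserve, over a finite horizon and for all output-feedback controllers at once, the probability that a sample path is accepted by a given finite automaton. We assume finite sets of inputs, sensor readings and labels, exponential contraction in the mean under common noise and inputs, a first-moment bound, and that nearby states rarely produce different outputs. Neither observability nor stability of the filter is required. For horizon $T$ and precision $\ve$, the model is a Markov decision process with at most $(T/\ve)^D$ states. The exponent $D$ depends only on the size of the automaton, the alphabets and the three constants in the assumptions, and not otherwise on the dimension of the state or of the noise. When these are fixed, the model and an $\ve$-optimal controller are computed from a simulator in randomized time polynomial in $T/\ve$. The exponent is linear in the size of the automaton, and we prove that this is optimal. Its dependence on the resolution of the outputs is at most logarithmic for open-loop control, and is polynomial in the worst case once a one-bit sensor is present.
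\end{abstract}

\title[Polynomial-Size Symbolic Models for Output-Feedback Synthesis]{Polynomial-Size Symbolic Models for Finite-Horizon Output-Feedback Synthesis of Contracting Stochastic Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Formal synthesis for a stochastic system asks for a controller that maximizes the probability that the trajectory satisfies a temporal specification. The usual method replaces the system by a finite \emph{symbolic model}, solves the problem there, and refines the solution \cite{Tab09}. Models built on a partition of the state space give guarantees in terms of moments \cite{ZMM14} or of path probabilities \cite{AKLP10,HSA17,GL26}. Unless further structure is exploited, as in \cite{NMSA26}, their cost is exponential in the state dimension.

Zamani, Tkachev and Abate \cite{ZTA17}, in the line of \cite{LGG13,ZAG15}, showed how to dispense with the partition. An incrementally stable system forgets its initial condition, so its last few inputs can serve as the symbolic state. For a finite input set and exponential forgetting, the resulting model has polynomial size, with an exponent governed by the rate of forgetting. Its guarantee concerns a moment of the state at each sampling instant, which does not determine the probability that a path satisfies the specification. Moreover, the symbolic state is driven by the inputs alone, so the refined controllers are open-loop schedules.

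This paper asks whether incremental stability gives models of the same polynomial size for path probabilities and for controllers that use sensors. The obstacle is that the quantities to be tracked no longer forget. The automaton that checks the specification remembers events arbitrarily far in the past, and it is correlated with the plant. The conditional law of the plant given the measurements, called the filter, may also depend forever on its initialization even though the plant does not \cite{Kai75}. For this reason, finite-window results for partially observed control assume conditions that make the filter stable \cite{KY22,GMR22,JK26}. Without structural assumptions the problem is PSPACE-hard for finite systems \cite{PT87}.

We show that forgetting by the plant is enough. Consider a system with finitely many inputs, readings and labels that contracts exponentially in the mean and satisfies the output-regularity and moment conditions of Definition \ref{def:stable}. Theorem \ref{thm:main} gives a symbolic model with at most $(T/\ve)^D$ states that reproduces, up to time $T$ and within $\ve$, the joint law of the measurement history and the automaton state under every controller. The exponent depends on the plant only through the alphabets and three constants $C,\lambda,B$. For fixed values of these and a fixed automaton, we obtain a fully polynomial randomized approximation scheme, with additive error, for output-feedback synthesis from a simulator. The plant may be nonlinear, and its state and noise may have any dimension.

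The proof rests on one structural fact. Over a block of fixed length, the linear operator that updates the unnormalized filter is the sum of a strict contraction and an operator whose rank is bounded independently of the dimension. Whatever is not forgotten thus passes through a bounded number of real coordinates. We record these coordinates with a bounded number of digits per block, and we correct each rounding error in the next block. A symbolic state is then a word of logarithmic length, as in \cite{ZTA17}, that contains digits as well as inputs and readings.

Two examples show that the form of the bound cannot be improved. For fixed constants and alphabets, the worst-case exponent is of the order of the number of automaton states (Theorem \ref{thm:lower1}). The constant $B$ measures the resolution of the outputs. The exponent is $O(\log B)$ for schedules, whereas with a one-bit sensor its worst-case value lies between two powers of $B$ (Theorem \ref{thm:lower2}). Our constants are large: the results establish polynomial complexity and are not offered as a practical algorithm.

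\section{Stochastic Control Systems}

\subsection{Notation}
Logarithms are in base two. The cardinality of a set $S$ is $|S|$, the length of a word $h$ is $|h|$, and $\|\cdot\|_1$ is the $\ell_1$ norm. Kernels act on measures from the right and on functions from the left, and $\mu\varphi=\int\varphi\,\mathrm d\mu$. For a real vector $b$ with positive part $b_+$, we put $\langle b\rangle=b_+/\|b_+\|_1$. If $b_+=0$, then $\langle b\rangle$ is the uniform distribution. We write $a\lesssim b$ if $a\le cb$ for a number $c$ that depends only on the constants $C$ and $\lambda$ of Definition \ref{def:stable}.

\subsection{Sampled systems, monitors and controllers}

\begin{definition}
A sampled stochastic control system $\Sigma$ consists of a Polish metric space $(X,d)$, finite sets $U$, $Y$ and $A$ of inputs, readings and labels, and measurable maps $F$ and $G$ that define
\[
x_t=F(x_{t-1},u_t,w_t)\in X,\qquad (y_t,a_t)=G(x_{t-1},u_t,w_t)\in Y\times A,\qquad t\ge1 .
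\]
The noise variables $w_t$ are i.i.d., take values in a standard Borel space, and are independent of the initial state $x_0$. The pair $(y_t,a_t)$ is called the output.
\end{definition}

A \emph{simulator} draws samples of $x_0$ and $w_1$ and evaluates $F$ and $G$. A noise sample may be used more than once. Each call counts as one operation, as does each arithmetic operation.

A \emph{monitor} $\Mon=(Q,q_0,\delta,Q_F)$ is a deterministic finite automaton that reads the labels: $q_t=\delta(q_{t-1},a_t)$. The specification with horizon $T$ is the event $q_T\in Q_F$. Every formula of linear temporal logic on finite traces has such a monitor, independent of $T$ \cite{DV13}. Labels may record the input, so requirements such as fairness of a schedule are included.

A \emph{history} is a word over $U\times Y$. A \emph{controller} $\Con$ maps each history to the next input. It sees neither the state, nor the labels, nor the monitor. If $|Y|=1$, a controller is a \emph{schedule}. We denote by $\Con_t$ the set of the $|Y|^t$ histories of length $t$ whose inputs are those prescribed by $\Con$. Randomized controllers are mixtures of deterministic ones and need no separate treatment.

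Let $\bP(h,q)$ be the probability that, when the inputs of $h$ are applied, the readings are those of $h$ and $q_{|h|}=q$. Put $\bP(h)=\sum_q\bP(h,q)$. The restriction of $\bP$ to $\Con_t\times Q$ is the closed-loop law of the history and the monitor state at time $t$.

\section{Incremental Stability}

An input process is \emph{predictable} if each $u_t$ is a measurable function of $w_1,\dots,w_{t-1}$.

\begin{definition}\label{def:stable}
Let $C\ge1$, $\lambda\in(0,1)$ and $B\ge2$. The system $\Sigma$ is $(C,\lambda,B)$-stable, with source state $x_s\in X$, if the following hold for all $x,x'\in X$ and $u\in U$:
\begin{itemize}
\item[(i)] the trajectories from $x$ and $x'$ under the same noise and the same predictable input process satisfy $\EE\,d(x_t,x'_t)\le C\lambda^td(x,x')$ for all $t\ge0$;
\item[(ii)] $\PP\big(G(x,u,w_1)\ne G(x',u,w_1)\big)\le d(x,x')$;
\item[(iii)] $\EE\,d(F(x_s,u,w_1),x_s)\le B$ and $\EE\,d(x_0,x_s)\le B$.
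\end{itemize}
\end{definition}

A Lipschitz constant in (ii) can be absorbed by rescaling $d$. Thus $B$ compares the size of one step with the distance at which the outputs can tell two states apart. The space $X$ need not be bounded. If $X$ is finite and $d$ is the discrete metric, then (ii) and (iii) hold with $B=2$, and (i) says that two coupled copies merge exponentially fast.

\subsection{Sampled diffusions}\label{ssec:sde}
Consider, as in \cite{ZTA17}, the equation $\mathrm d\xi=f(\xi,u)\,\mathrm dt+\sigma(\xi)\,\mathrm dW_t$ on $\R^n$, with Lipschitz coefficients. The input takes finitely many values and is held constant over periods of length $\tau$. Let $\xi_{xu}$ be the state after one period, starting from $x$ with input $u$, and let $x_0=x_s$. Fix any norm on $\R^n$, and suppose that a function $V$ satisfies
\begin{equation}\label{eq:lyap}
\underline\alpha\|x-x'\|^\gamma\le V(x,x')\le\overline\alpha\|x-x'\|^\gamma,\qquad \EE\,V(\xi_{xu},\xi_{x'u})\le\mathsf e^{-\kappa\tau}V(x,x'),
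\end{equation}
with $\gamma\ge1$ and $\underline\alpha,\overline\alpha,\kappa>0$. The incremental Lyapunov functions of \cite{ZMM14,ZTA17} have these properties when their comparison functions are linear. Quadratic Lyapunov functions are an example.

Let the output be a function of $u$ and of $m$ tests $\one\{\phi_i(\xi_{xu})\ge\eta_i\}$. Here each $\phi_i$ is $1$-Lipschitz, and the thresholds $\eta_i$ are drawn afresh in each period, independently of $W$. They may be constant. Suppose that
\begin{equation}\label{eq:anti}
\PP\big(|\phi_i(\xi_{xu})-\eta_i|\le s\big)\le\rho s\qquad\text{for all }x,u,i\text{ and }s>0.
\end{equation}
This holds if $\eta_i$ has a density bounded by $\rho/2$, as for a noisy quantized sensor. It also holds for an exact test if $\phi_i(\xi_{xu})$ has such a density.

\begin{lemma}\label{lem:sde}
Assume \eqref{eq:lyap} and \eqref{eq:anti}. Put $K=(\overline\alpha/\underline\alpha)^{1/\gamma}$ and $b=\max_u\EE\|\xi_{x_su}-x_s\|$. For the metric $d(x,x')=2\sqrt{m\rho K\|x-x'\|}$, the sampled diffusion is $(C,\lambda,B)$-stable with
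\[
C=\sqrt K,\qquad \lambda=\mathsf e^{-\kappa\tau/(2\gamma)},\qquad B=2\max\{1,\sqrt{m\rho Kb}\}.
\]
\end{lemma}

\begin{proof}
By conditioning one period at a time, $\EE\|x_t-x_t'\|^\gamma\le K^\gamma\mathsf e^{-\kappa\tau t}\|x-x'\|^\gamma$ for predictable inputs. Jensen's inequality gives (i) and (iii). If test $i$ separates $\xi_{xu}$ from $\xi_{x'u}$, then $|\phi_i(\xi_{xu})-\eta_i|\le\|\xi_{xu}-\xi_{x'u}\|$. Hence, for every $s>0$, the outputs differ with probability at most $m\rho s+K\|x-x'\|/s$. Minimizing over $s$ gives (ii).
\end{proof}

\section{Symbolic Systems and Approximate Equivalence}

\begin{definition}\label{def:model}
A symbolic model $S=(Z,z_0,\Post,\mathsf p,H)$ consists of a finite set $Z$ of states, an initial state $z_0$, a transition map $\Post:Z\times U\times Y\to Z$, distributions $\mathsf p(\cdot\mid z,u)$ on $Y$, and distributions $H(\cdot\mid z)$ on $Q$.
\end{definition}

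Such a model is a Markov decision process. Its state $z(h)$ after a history $h$ is a function of $h$, so a controller of $\Sigma$ can keep track of it. This is what makes refinement possible. As in \cite{ZTA17}, the outputs of the model are probabilistic. Let $\bP_S(h)$ be the product of the probabilities $\mathsf p$ along $h$, and put $\bP_S(h,q)=\bP_S(h)H(q\mid z(h))$.

\begin{definition}\label{def:equiv}
The model $S$ is $(T,\ve)$-equivalent to $(\Sigma,\Mon)$ if, for every controller $\Con$ and every $t\le T$,
\[
\sum_{h\in\Con_t}\sum_{q\in Q}\big|\bP(h,q)-\bP_S(h,q)\big|\le\ve .
\]
\end{definition}

In that case, every event determined by the history and the monitor state at a time $t\le T$ has the same probability in both closed loops, up to $\ve/2$.

\section{Symbolic Models for Stochastic Control Systems}

In this section $\Sigma$ is $(C,\lambda,B)$-stable and $\Mon$ is a monitor. The three lemmas and the main theorem are proved in the Appendix.

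\subsection{Describing stochastic control systems by linear operators}
For a history $v$ of length $t$, define a kernel on $X\times Q$ by
\[
P_v\varphi(x,q)=\EE\big[\one\{\text{the readings are those of }v\}\,\varphi(x_t,q_t)\big],
\]
where the run starts from $(x,q)$ and uses the inputs of $v$. Then $P_{vv'}=P_vP_{v'}$. If $\mu_0$ is the law of $(x_0,q_0)$ and $\one_q$ is the indicator of $X\times\{q\}$, then $\bP(h,q)=\mu_0P_h\one_q$.

Put $\omega(x)=\sqrt{1+d(x,x_s)/B}$. For $\varphi:X\times Q\to\R$, let
\[
|\varphi|_\omega=\sup_{x,q}\frac{|\varphi(x,q)|}{\omega(x)},\qquad
[\varphi]=\sup_{x\ne x',\,q}\frac{|\varphi(x,q)-\varphi(x',q)|}{\sqrt{d(x,x')}\;\omega(x')},\qquad
\|\varphi\|=\max\{|\varphi|_\omega,[\varphi]\}.
\]
All measures below are signed measures on $X\times Q$ that integrate $\omega$, and we put $\|\mu\|=\sup\{\mu\varphi:\|\varphi\|\le1\}$. Note that $\|\mu_0\|\le2$ and $\sum_q|\mu\one_q|\le\|\mu\|$. Throughout, $\Gamma\ge1$ is a constant that depends only on $C$ and $\lambda$ and is large enough for Lemmas \ref{lem:bounded} and \ref{lem:rank}.

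\begin{lemma}\label{lem:bounded}
For every measure $\mu$, controller $\Con$ and $t\ge0$, one has $\sum_{v\in\Con_t}\|\mu P_v\|\le\Gamma\|\mu\|$.
\end{lemma}

\subsection{Main results}
The construction has positive integer parameters $N_0$, $N$, $M$ and $L$. A \emph{block} is a history of length $\ell=N_0+3N$, and a \emph{frame} is a sequence of $L$ blocks.

Split the last $3N$ steps of a block $v$ into three \emph{segments} of length $N$, with input words $\mathbf u=(\mathbf u^1,\mathbf u^2,\mathbf u^3)$ and noise words $\mathbf w^1,\mathbf w^2,\mathbf w^3$. Let $\bar x^j$ be the state reached from $x_s$ in $N$ steps under $(\mathbf u^j,\mathbf w^j)$. We modify the dynamics within the block in two ways:
\begin{itemize}
\item[(R)] at the end of segment $j$, the plant state is replaced by $\bar x^j$, and the monitor state is kept;
\item[(S)] the word $\mathbf w^2$ is drawn uniformly from a list of $M$ noise words, fixed in advance for each $\mathbf u$.
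\end{itemize}
Let $\widehat P_v$ be the analogue of $P_v$ for the modified dynamics. At the end of the second segment, the modified run is in a state determined by the pair $i$ formed by the position in the list and the monitor state. This pair takes $r=M|Q|$ values. Let $g_{v,i}(x,q)$ be the probability that the readings so far match $v$ and that the pair is $i$. Let $\nu_{v,i}$ be the law of the final state given $i$, restricted to the event that the last $N$ readings match $v$. Then
\[
\mu\widehat P_v=(\mu g_v)\,\nu_v,\qquad\text{where }\ \mu g_v=(\mu g_{v,i})_i\in\R^r\ \text{ and }\ \mathbf b\,\nu_v=\sum_i\mathbf b_i\nu_{v,i}.
\]

\begin{lemma}\label{lem:rank}
There are integers
\[
N\lesssim\log B,\qquad N_0\lesssim N\log(2|Y|),\qquad M\lesssim|Y|^{8N}\min\{|Q|^2,|A|^{2N}\},
\]
and lists in \textup{(S)}, such that for all measures $\mu$, blocks $v$, indices $i$ and controllers $\Con$,
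\begin{gather}
\|\mu g_v\|_1\le\Gamma\|\mu\|,\qquad\|\nu_{v,i}\|\le\Gamma,\label{eq:factors}\\
\sum_{v\in\Con_\ell}\|\mu(P_v-\widehat P_v)\|\le\tfrac14\|\mu\|.\label{eq:contract}
\end{gather}
Such lists can be found with probability at least $1-\pi$ in a number of operations polynomial in $(2|U||Y|)^N$, $M$, $|Q|$ and $\log(2/\pi)$.
\end{lemma}

Fix these parameters and put $\theta=1/\lceil8\Gamma|Y|^\ell\rceil$. A \emph{code} is a sequence $\code=(v_j,\beta_j,n_j)_{j=1}^L$ in which each $v_j$ is a block and
\[
\beta_j\in\Ze^r,\quad\|\beta_j\|_1\le r\theta^{-3},\qquad n_j\in\{0,1,2,\dots\},\quad\sum_jn_j\le2L+3 .
\]
One may think of $\beta_j$ as a mantissa and of $n_j$ as a change of exponent. The code stands for the measure
\begin{equation}\label{eq:decode}
\mu_\code=\sum_{j=1}^L\frac\theta r\Big(\prod_{i=j+1}^L\theta^{n_i-1}\Big)\,\beta_j\nu_{v_j}P_{v_{j+1}\cdots v_L}.
\end{equation}
One further code, denoted by $0$, stands for $\mu_0$.

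The remaining information about $\Sigma$ that we need is a \emph{table} of estimates of the probabilities
\begin{equation}\label{eq:table}
\nu P_h\chi,\qquad\nu\in\{\mu_0\}\cup\{\nu_{v,i}\},\quad|h|\le2\ell L,\quad\chi\in\{1\}\cup\{\one_q\}\cup\{g_{v,i}\}.
\end{equation}
The table is \emph{accurate} if each entry is within $\theta^{2L+7}/r$ of its true value. The \emph{estimate} of a linear combination of the numbers \eqref{eq:table} is the same combination of the entries.

Given a code $\code$ and a new frame $\mathbf v=v_1\cdots v_L$, the following procedure computes a new code. Put $e_0=\mu_\code$ and $s_0=1$. For $j=1,\dots,L$:
\begin{enumerate}
\item let $\mathbf c_j\in\R^r$ be the estimate of $e_{j-1}g_{v_j}$;
\item let $s_j$ be the smallest number in $\{\theta^i:i\in\Ze\}$ that is at least $\max\{\theta^2\|\mathbf c_j\|_1,\theta s_{j-1}\}$, and define $n_j\ge0$ by $s_j=\theta^{1-n_j}s_{j-1}$;
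\item round each coordinate of $\mathbf c_j$ towards zero to a multiple of $\theta s_j/r$, and write the result as $\mathbf b_j=(\theta s_j/r)\beta_j$;
\item put $e_j=e_{j-1}P_{v_j}-\mathbf b_j\nu_{v_j}$.
\end{enumerate}
The residuals $e_j$ are kept as formal combinations of measures $\nu P_h$, so only the table is used. Put $\mathrm{Next}(\code,\mathbf v)=(v_j,\beta_j,n_j)_{j=1}^L$.

\begin{lemma}\label{lem:round}
If the table is accurate, then $\code'=\mathrm{Next}(\code,\mathbf v)$ is a code and $\mu_\code P_{\mathbf v}=s_L\mu_{\code'}+e_L$. Moreover, for every controller $\Con$,
\[
\sum_{\mathbf v\in\Con_{\ell L}}\big(\|e_L\|+s_L\big)\le2^{-L}\big(\|\mu_\code\|+1\big).
\]
\end{lemma}

We define the symbolic model $S_L(\Sigma,\Mon)$ as follows:
\begin{itemize}
\item its states are the pairs $(\code,v)$ of a code and a history with $|v|<\ell L$, and $z_0=(0,\varnothing)$;
\item $\Post$ appends $(u,y)$ to $v$, and if this completes a frame $\mathbf v$, it moves to $(\mathrm{Next}(\code,\mathbf v),\varnothing)$;
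\item $\mathsf p(\cdot\mid(\code,v),u)=\big\langle\text{estimate of }(\mu_\code P_{v(u,y)}1)_{y\in Y}\big\rangle$;
\item $H(\cdot\mid(\code,v))=\big\langle\text{estimate of }(\mu_\code P_v\one_q)_{q\in Q}\big\rangle$.
\end{itemize}

\begin{theorem}\label{thm:main}
For all $C$ and $\lambda$ there is a constant $c$ with the following property. Let $\Sigma$ be $(C,\lambda,B)$-stable, let $\Mon$ be a monitor with state set $Q$, and put
\begin{equation}\label{eq:D}
D=c\,|Q|\,B^{c\log(2|Y||A|)}\log(2|U|).
\end{equation}
Let $T\in\N$, $\ve\in(0,1/2]$ and $L=\lceil\log(32\Gamma^3T^2/\ve)\rceil$. With an accurate table, $S_L(\Sigma,\Mon)$ is $(T,\ve)$-equivalent to $(\Sigma,\Mon)$ and has at most $(T/\ve)^D$ states. Given $C,\lambda,B,x_s$, the monitor and a simulator, such a model can be computed with probability at least $1-\pi$ in $(T/\ve)^D\log^c(2/\pi)$ operations.

If $|Y|=1$, the same statements hold with
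\begin{equation}\label{eq:Dblind}
D=c\,\big(|Q|^3+\log B\,\log(2|U|)\big).
\end{equation}
\end{theorem}

\begin{remark}
The dimensions of the state and of the noise do not appear in the bounds. They affect the cost of one simulator call, and in a particular family of plants the constants $C,\lambda,B$ may depend on them. If $B$ grows polynomially with the dimension $n$ and the other data are fixed, the exponent \eqref{eq:Dblind} is $O(\log n)$.
\end{remark}

\subsection{Control synthesis over $S_L(\Sigma,\Mon)$}

\begin{corollary}\label{cor:synth}
Under the assumptions of Theorem \ref{thm:main}, one can compute, with probability at least $1-\pi$ and in $(T/\ve)^{O(D)}\log^c(2/\pi)$ operations, a finite-state controller for which $\PP(q_T\in Q_F)$ is within $\ve$ of the maximum over all controllers.
\end{corollary}

\begin{proof}
Solve the model by backward induction, with terminal reward $H(Q_F\mid z)$. This gives an optimal policy that depends on $t$ and $z$. Since $z$ is a function of the history, the policy is a controller of $\Sigma$. The values of any controller in the model and in $\Sigma$ differ by at most $\ve/2$.
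\end{proof}

By Lemma \ref{lem:sde}, this applies to sampled diffusions that satisfy \eqref{eq:lyap} and \eqref{eq:anti}. For schedules, which are the controllers of \cite{ZTA17}, condition \eqref{eq:anti} can be exchanged for a margin. Call a specification \emph{monotone} if changing a test from $0$ to $1$ never turns acceptance into rejection. Formulae in which the tests occur only positively are monotone.

\begin{corollary}
Consider a sampled diffusion that satisfies \eqref{eq:lyap}, with $|Y|=1$, a monotone specification over $m$ Lipschitz tests, and a margin $\Delta>0$. Let $J_\eta(\Con)$ be the probability of acceptance at time $T$ when all thresholds equal $\eta$. Then a schedule $\Con^*$ with
\[
J_0(\Con^*)\ge\max_\Con J_\Delta(\Con)-\ve
\]
can be computed as in Corollary \ref{cor:synth}. Here $D$ is given by \eqref{eq:Dblind} and Lemma \ref{lem:sde}, with $\rho=2/\Delta$.
\end{corollary}

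\begin{proof}
Draw the thresholds uniformly from $[0,\Delta]$. Then \eqref{eq:anti} holds, and the acceptance probability of each schedule lies between $J_\Delta$ and $J_0$. Apply Corollary \ref{cor:synth}.
\end{proof}

\begin{remark}\label{rem:pomdp}
Consider a finite partially observed Markov decision process with rewards in $[0,1]$ and a simulator that satisfies Definition \ref{def:stable}\textup{(i)} for the discrete metric. Let the label be a random bit whose mean is the reward, let the monitor store the last label, and use precision $\ve/T$. Backward induction then gives a controller whose expected total reward is within $\ve$ of the optimum. For fixed $C,\lambda,|U|,|Y|$, the number of operations is polynomial in $T/\ve$ and independent of the number of hidden states. The observation channel is arbitrary.
\end{remark}

\subsection{Relationship with existing results in the literature}
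The replacement (R) is the idea of \cite{LGG13,ZTA17}, applied along each noise path. In \cite{ZTA17} the window grows as the precision improves. Here $N$ and $M$ do not depend on $T$ or $\ve$. They only have to achieve the factor $1/4$ in \eqref{eq:contract}, and precision comes from iterating that inequality. This distinction matters: a rank $r$ polynomial in $T/\ve$ would lead to exponentially many codes.

For open-loop reach-avoid problems with linear Gaussian dynamics and convex sets, scalability follows from log-concavity \cite{VO17}. For partially observed systems, finite windows are nearly optimal under filter stability \cite{KY22,JK26}. Quasipolynomial planning is known for observable finite models \cite{GMR22} and for decodable ones \cite{DJS26}. Observability requires at least as many readings as hidden states, and \cite{GMR22} asks for natural tractable classes beyond that regime. Remark \ref{rem:pomdp} provides one. The approximation theorem of \cite{CLSZ26} concerns long-run averages and assumes a Doeblin condition on the filter itself. A small covering number of the reachable beliefs is known to make planning easy \cite{HLR07}, and our result can be read as deriving a bound of this kind from stability of the plant. We know of no earlier bound that is polynomial in $T/\ve$ and free of the state dimension under assumptions like those of Definition \ref{def:stable}.

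Several tools in the proof are borrowed. Inequality \eqref{eq:LY} is of Doeblin--Fortet type, the classical route to quasi-compactness \cite{Hen93}, and the weighted square-root distance follows \cite{HMS11}. The usual compactness step covers the state space and so depends on its dimension. We replace it by (S), which uses fixed noise samples in the spirit of \cite{NJ00}. That a contraction plus an operator of finite rank yields invariant sets of finite dimension goes back to the theory of attractors \cite{Man81}. Feeding back the rounding error is the principle of sigma-delta quantization \cite{DD03}. The box argument in the proof of Theorem \ref{thm:lower1} is due to Wang \cite{Wan24}.

\section{Examples}

The two examples give lower bounds on the size of every symbolic model in the sense of Definition \ref{def:model}, however it is constructed. In both, $k\ge16$ is a power of two.

\subsection{The size of the monitor}
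Let $\Sigma_\circ$ have a single state, a single reading, and inputs $\{\mathsf s,\mathsf r,\mathsf t,\mathsf c\}$. Its label is $(u,w)$, where $w$ is a fair bit. This system is $(C,\lambda,B)$-stable for all admissible constants. The monitor $\Mon_k$ has the $4k$ states $(i,f,m)\in\Ze/k\Ze\times\{0,1\}^2$ and starts from $(0,1,0)$. The inputs act as follows:
\begin{itemize}
\item $\mathsf s$ replaces $i$ by $2i+w$, and $\mathsf r$ replaces $i$ by $i+1$;
\item $\mathsf t$ replaces $f$ by $fw$;
\item $\mathsf c$ sets $m=1$ if $(i,f)=(0,1)$, and in every case resets $f$ to $1$.
\end{itemize}

\begin{theorem}\label{thm:lower1}
If $\ve\le k^{-4}$ and $T\ge k^8\log^2(1/\ve)$, then every symbolic model that is $(T,\ve)$-equivalent to $(\Sigma_\circ,\Mon_k)$ has at least $(T/\ve)^{|Q|/64}$ states.
\end{theorem}

\begin{proof}
All input words below begin with $\mathsf s^{\log k}$, which makes $i$ uniform. For $0\le j<k$, the word $\mathsf m_{j,a}=\mathsf r^{k-j}\mathsf t^a\mathsf c\,\mathsf r^j$ preserves $i$ and $f=1$. If $i=j$, it sets $m=1$ with probability $2^{-a}$, and otherwise it has no effect. After a sequence of such words, put $p_j=\PP(m=0\mid i=j)$. If two sequences of length at most $T$ lead to the same symbolic state, their monitor laws are within $2\ve$ in $\ell_1$. Therefore
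\begin{equation}\label{eq:close}
|p_j-p_j'|\le k\ve\qquad\text{for all }j.
\end{equation}

\emph{Dependence on $\ve$.} Let $n=\lceil\frac14\log(1/\ve)\rceil$. For each $j$, choose $I_j\subseteq\{2,4,\dots,2n\}$ and apply $\mathsf m_{j,a}$ for all $a\in I_j$. The total length is at most $\log k+kn(k+2n+1)\le T$, and $p_j=\prod_{a\in I_j}(1-2^{-a})$. Suppose that $I_j$ and $I_j'$ first differ at $a$. The common earlier factors have product at least $2/3$, and any set of later factors has product at least $1-2^{-a}/3$. Hence
\[
|p_j-p'_j|\ge\tfrac49\,4^{-n}\ge\sqrt\ve/9>k\ve .
\]
By \eqref{eq:close}, $|Z|\ge2^{nk}\ge\ve^{-k/4}$.

\emph{Dependence on $T$.} Now let $n$ be the largest power of two not exceeding $\sqrt T$. Use at most $n$ words $\mathsf m_{j,\log(2n)}$, so that the total length is at most $n^2\le T$. If the word with index $j$ is used $l_j$ times, then $p_j=(1-\frac1{2n})^{l_j}\ge\frac12$. Thus \eqref{eq:close} implies $|l_j-l_j'|\le4nk\ve$.

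For $t\le n$, let $\mathcal B_t(z)$ be the smallest box that contains the count vectors $l$ of all sequences of at most $t$ words that lead to $z$. Its side lengths add up to at most $4nk^2\ve<n/2$. Its translate by the $j$th unit vector lies in $\mathcal B_{t+1}(z')$, where $z'$ is reached from $z$ by the word with index $j$.

Let $l$ be a count vector with $\|l\|_1\le n/2$, and suppose that it is not the lower corner of any box with $n/2\le t<n$. It lies in a box with $t=n/2$. Whenever it lies in a box with $n/2\le t<n$, it also lies in one of the $k$ translates of that box. Hence it lies in a box at time $t+1$ whose upper corner has a coordinate sum larger by at least one. At time $n$, the side lengths of this box add up to at least $n/2$, a contradiction. So every such $l$ is a lower corner, and
\[
n|Z|\ge(n/2k)^k\ge T^{k/4}.
\]
This gives $|Z|\ge T^{k/8}$. The two bounds together give $|Z|\ge(T/\ve)^{k/16}$.
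\end{proof}

In particular, the dependence on the horizon in Theorem \ref{thm:main} cannot be removed.

\subsection{The price of a sensor}
The second plant forgets its state completely in $O(\log k)$ steps. Nevertheless, with the help of the controller, it runs $\Mon_k$ indefinitely.

\begin{theorem}\label{thm:lower2}
There are a $(1,\frac12,B)$-stable system with $B=(4k)^3$, $|U|=6$ and $|Y|=|A|=2$, and a two-state monitor, for which every $(2k^3,\frac1{16k})$-equivalent symbolic model has at least $2^{k/6}/(4k)$ states. Consequently, any exponent $D$ valid for these systems is $\Omega(B^{1/3}/\log B)$.
\end{theorem}

\begin{proof}
Write the states of $\Mon_k$ as words of $b=\log(4k)$ bits. The inputs are $\mathsf s,\mathsf r,\mathsf t,\mathsf c,0,1$, and the noise is one fair bit per step. The plant state $x=(x^1,\dots,x^{3b})$ lists the last $3b$ pairs of input and noise, most recent first. Initially all entries are zero, and this is also the source state. Put
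\[
d(x,x')=\sum_{j=1}^{3b}2^{3b-j}\,\one\{x^j\ne x'^j\}.
\]
Each step at least halves $d$, distinct states are at distance at least one, and the diameter is less than $2^{3b}=B$. So the system is $(1,\frac12,B)$-stable for every output map $G$.

A \emph{round} has $2b+1$ steps. Its inputs are a letter $u\in\{\mathsf s,\mathsf r,\mathsf t,\mathsf c\}$, then $b$ bits called the \emph{key}, then $b$ zeros. The first noise bit of the round is its \emph{coin}, and the last $b$ noise bits are its \emph{pad}. The plant adds the key, bitwise modulo two, to the $b$ noise bits that precede the round. It reads the result as a state of $\Mon_k$ and updates this state with $u$ and the coin. In the last $b$ steps, the readings spell the sum of the updated state and the pad. The label of the last step is $1$ if and only if the updated state has $i=0$ and $m=1$. All other readings and labels are zero, including those at steps that do not fit this pattern. These rules use only the current input and noise and the plant state, so they define a map $G$. The monitor stores the last label.

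Let the controller enter the initial state of $\Mon_k$ as its first key, and afterwards use the word it has just read as its next key. The decoded states then form a run of $\Mon_k$. The words read are uniform, independent of one another, and independent of the coins.

For $I\subseteq\{0,\dots,k-1\}$ and $0\le j<k$, play the letters of $\mathsf s^{\log k}$, then of $\mathsf m_{i,0}$ for each $i\in I$, and then of $\mathsf r^{k-j}$. This takes at most $2k^3$ steps. The last label equals $1$ with probability $\one\{j\in I\}/k$, independently of the history. By Definition \ref{def:equiv}, the final symbolic state $z$ satisfies
\begin{equation}\label{eq:query}
\EE\,\big|H(1\mid z)-\one\{j\in I\}/k\big|\le2\ve,
\end{equation}
where the expectation refers to the closed loop with $\Sigma$. For $\ve=\frac1{16k}$, comparing $H(1\mid z)$ with $\frac1{2k}$ decides whether $j\in I$ with error probability at most $1/4$.

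Consider the symbolic state and the last word read just before $\mathsf r^{k-j}$ begins. From this pair and $j$, the rest of the history can be simulated without knowledge of $I$. Take $I$ uniformly at random. By Fano's inequality, each of its $k$ bits has conditional entropy less than $5/6$ given the pair. Hence $\log|Z|+b\ge k/6$. The last claim follows because $T/\ve=32k^4$.
\end{proof}

\begin{remark}
This example also shows that the digits in our symbolic states cannot be omitted. Take $I$ empty or full, and continue with more than $n$ rounds of $\mathsf r$. The last $n$ inputs and readings have the same law in the two cases, while the last label has mean $0$ or $1/k$. As in \eqref{eq:query}, a model whose state consists of the last $n$ inputs and readings then has $\ve\ge\frac1{4k}$. For fixed $k$ and smaller $\ve$, such a model needs a window of length $\Omega(T)$, whereas Theorem \ref{thm:main} gives a model of size polynomial in $T$.
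\end{remark}

\section{Conclusions}
Under Definition \ref{def:stable}, the sequence-based approach of \cite{ZTA17} extends from moment guarantees for schedules to finite-horizon path probabilities under output feedback, and the models remain of polynomial size. For fixed constants, and fixed alphabets at least as large as those of $\Sigma_\circ$, the worst-case size is $(T/\ve)^{\Theta(|Q|)}$ in the range of Theorem \ref{thm:lower1}. The exact power of $B$ in the exponent, and a version of the construction with constants small enough for practical use, remain open.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Conditions (i)--(iii) refer to Definition \ref{def:stable}. A predictable input process remains predictable after time $j$ once $w_1,\dots,w_j$ are fixed, so (i) may be applied conditionally from any time on.

\begin{proof}[Proof of Lemma \ref{lem:bounded}]
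We first show that the trajectory from $x$ under any predictable input process satisfies
\begin{equation}\label{eq:moment}
\EE\,\omega(x_t)^2\lesssim1+\lambda^t\omega(x)^2 .
\end{equation}
Let $x^{(j)}$ be the trajectory that starts from $x_s$ at time $j$ and uses the same inputs and noise. By (i) and (iii), $\EE\,d(x_t^{(j-1)},x_t^{(j)})\le C\lambda^{t-j}B$ for $1\le j\le t$. Also $\EE\,d(x_t,x^{(0)}_t)\le C\lambda^td(x,x_s)$ and $x_t^{(t)}=x_s$. The triangle inequality gives \eqref{eq:moment}.

Next, let $|\varphi_v|_\omega\le a$ and $[\varphi_v]\le b$ for all $v\in\Con_t$, and put $\psi=\sum_{v\in\Con_t}P_v\varphi_v$. We claim that
\begin{equation}\label{eq:LY}
|\psi|_\omega\lesssim a,\qquad[\psi]\lesssim a+\lambda^{t/2}b .
\end{equation}
We have $\psi(x,q)=\EE\,\varphi_v(x_t,q_t)$, where $v$ is the random history of the closed loop started from $(x,q)$. So the first bound follows from \eqref{eq:moment}.

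For the second, run the closed loops from $(x,q)$ and $(x',q)$ with the same noise, and put $d_0=d(x,x')$. Let $\mathcal E$ be the event that their outputs differ at some time up to $t$. Let $\tilde x$ be the trajectory from $x$ under the inputs of the second loop. As long as the outputs have agreed, the inputs agree and $x_j=\tilde x_j$. By (ii) and (i),
\begin{equation}\label{eq:differ}
\PP(\mathcal E)\le\sum_{j=1}^t\EE\,d(\tilde x_{j-1},x'_{j-1})\lesssim d_0 .
\end{equation}
Outside $\mathcal E$, the two histories and the two monitor states agree. By the Cauchy--Schwarz inequality, the complement of $\mathcal E$ contributes to $|\psi(x,q)-\psi(x',q)|$ at most
\[
b\,\EE\Big[\sqrt{d(\tilde x_t,x'_t)}\;\omega(x'_t)\Big]\lesssim b\lambda^{t/2}\sqrt{d_0}\;\omega(x').
\]
The event $\mathcal E$ contributes at most
\[
a\,\EE\big[\one_{\mathcal E}\,(\omega(x_t)+\omega(x_t'))\big]\lesssim a\min\{1,\sqrt{d_0}\}\,(\omega(x)+\omega(x'))\le3a\sqrt{d_0}\;\omega(x'),
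\]
because $\omega(x)\le\omega(x')+\sqrt{d_0}$. This proves \eqref{eq:LY}.

Finally, $\sum_v\|\mu P_v\|$ is the supremum of $\mu\psi$ over all families with $\|\varphi_v\|\le1$. For these families, $\|\psi\|\lesssim1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
In Steps 1--3, $v$ is a history of length $3N$, consisting of the three segments. Let $P'_v$ be its kernel under (R) alone, and $P''_v$ its kernel under (R) and (S).

\emph{Step 1: the effect of \textup{(R)}.} Let $\|\varphi_v\|\le1$ for all $v\in\Con_{3N}$. We show that
\begin{equation}\label{eq:R}
\Big|\sum_{v\in\Con_{3N}}(P_v-P'_v)\varphi_v\Big|_\omega\lesssim\sqrt{B\lambda^N}.
\end{equation}
Run the true closed loop and the closed loop with (R) from $(x,q)$, with the same noise. Let $\mathcal E$ be the event that their outputs differ at some time. Let $x^{(j)}$ start from $x_s$ at time $j$ and use the inputs of the true loop. The two loops coincide until the first replacement. As long as the outputs have agreed, the modified loop is at $x^{(0)}_t$ for $N\le t<2N$, at $x_t^{(N)}$ for $2N\le t<3N$, and at $x^{(2N)}_{3N}$ at the end. By (i) and \eqref{eq:moment},
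\[
\EE\,d(x_t,x^{(j)}_t)\le C\lambda^{t-j}\,\EE\,d(x_j,x_s)\lesssim\lambda^{t-j}B\,\omega(x)^2 .
\]
In each of the three cases $t-j\ge N$. Summing as in \eqref{eq:differ} gives $\PP(\mathcal E)\lesssim B\lambda^N\omega(x)^2$. The complement of $\mathcal E$ contributes at most
\[
\EE\Big[\sqrt{d(x_{3N},x^{(2N)}_{3N})}\;\omega(x_{3N}^{(2N)})\Big]\lesssim\sqrt{B\lambda^N}\,\omega(x).
\]
The final state $\bar x^3$ of the modified loop is reached from $x_s$ under predictable inputs, so $\EE\,\omega(\bar x^3)^2\lesssim1$. Hence $\mathcal E$ contributes at most
\begin{align*}
\EE\big[\one_{\mathcal E}\,(\omega(x_{3N})+\omega(\bar x^3))\big]&\lesssim\min\{1,\sqrt{B\lambda^N}\,\omega(x)\}\,\big(1+\lambda^{N/2}\omega(x)\big)\\
&\le2\sqrt{B\lambda^N}\,\omega(x).
\end{align*}
This proves \eqref{eq:R}.

\emph{Step 2: the effect of \textup{(S)}.} Fix the inputs $\mathbf u$. Under (R), the outputs of the last two segments depend only on $\mathbf w^1,\mathbf w^2,\mathbf w^3$. Fix $\mathbf w^1$, $\mathbf w^3$ and the monitor state $q'$ at the end of the first segment. Consider the joint law of the last $2N$ readings and the final monitor state. Let $\Delta_{q'}(\mathbf w^1,\mathbf w^3)$ be the $\ell_1$ distance between this law when $\mathbf w^2$ has its true distribution and when it is drawn from the list. Put
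\[
\err(\mathbf u)^2=\EE_{\mathbf w^1,\mathbf w^3}\max_{q'}\Delta_{q'}(\mathbf w^1,\mathbf w^3)^2 .
\]
Neither the first segment nor the final plant state $\bar x^3$ depends on $\mathbf w^2$. Therefore, if $\|\varphi\|\le1$,
\begin{equation}\label{eq:S}
|(P_v'-P_v'')\varphi(x,q)|\le\EE\big[\omega(\bar x^3)\max_{q'}\Delta_{q'}\big]\lesssim\err(\mathbf u).
\end{equation}
The right-hand side does not involve $x$, so no covering of $X$ is needed.

Let the list consist of $M$ independent samples. For a law $p$ on $s$ points, the empirical law $\hat p$ of $M$ samples satisfies $\EE\|\hat p-p\|_1^2\le s\,\EE\|\hat p-p\|_2^2\le s/M$. We can apply this for each $q'$, with $s=|Y|^{2N}|Q|$, and sum over $q'$. Alternatively, we can apply it once to the last $2N$ outputs, with $s=(|Y||A|)^{2N}$, since for every $q'$ they determine the readings and the final monitor state. Thus
\begin{equation}\label{eq:list}
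\EE_{\rm list}\,\err(\mathbf u)^2\le\bar\Delta^2,\qquad\text{where }\bar\Delta^2=|Y|^{2N}\min\{|Q|^2,|A|^{2N}\}/M .
\end{equation}
We use any lists with $\err(\mathbf u)\le2\bar\Delta$ for all $\mathbf u$.

\emph{Step 3: regularity.} Under (R) and (S), the initial plant state matters only through the outputs of the first segment. By \eqref{eq:differ}, these differ for $x$ and $x'$ with probability $\lesssim d(x,x')$. The Cauchy--Schwarz inequality and $\EE\,\omega(\bar x^3)^2\lesssim1$ then give $[P_v''\varphi]\lesssim1$ whenever $\|\varphi\|\le1$.

Let $\psi=\sum_{v\in\Con_{3N}}(P_v-P''_v)\varphi_v$, with $\|\varphi_v\|\le1$. The sum has $|Y|^{3N}$ terms. From \eqref{eq:R}, \eqref{eq:S}, \eqref{eq:LY} and the last estimate,
\begin{equation}\label{eq:psi}
|\psi|_\omega\lesssim\sqrt{B\lambda^N}+|Y|^{3N}\bar\Delta,\qquad[\psi]\lesssim|Y|^{3N}.
\end{equation}

\emph{Step 4: whole blocks.} Write a block as $v^0v$ with $|v^0|=N_0$. Then $P_{v^0v}-\widehat P_{v^0v}=P_{v^0}(P_v-P_v'')$. Group the blocks of $\Con_\ell$ by $v^0$, apply \eqref{eq:psi} to the continuation of $\Con$ after each $v^0$, and then apply \eqref{eq:LY} with $t=N_0$. For every family with $\|\varphi_v\|\le1$, now indexed by blocks,
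\[
\Big\|\sum_{v\in\Con_\ell}(P_v-\widehat P_v)\varphi_v\Big\|\lesssim\sqrt{B\lambda^N}+|Y|^{3N}\bar\Delta+\lambda^{N_0/2}|Y|^{3N}.
\]
Choose first $N$, and then $M$ and $N_0$, as sufficiently large constant multiples of the expressions in the lemma, rounded up. The norm is then at most $1/4$, and \eqref{eq:contract} follows by duality.

For \eqref{eq:factors}, note that $\|\nu_{v,i}\|\le\EE\,\omega(\bar x^3)\lesssim1$. For any choice of signs, $\sum_i\pm g_{v,i}=P_{v^0}\chi$, where $v^0$ is the prefix of length $N_0$ and $\chi$ is bounded by one. As in Step 3, $|\chi(x,q)-\chi(x',q)|\lesssim\min\{1,d(x,x')\}\le\sqrt{d(x,x')}$. So $\|P_{v^0}\chi\|\lesssim1$ by \eqref{eq:LY}, and hence $\|\mu g_v\|_1\lesssim\|\mu\|$. The implied constants do not depend on $N_0$, $N$ or $M$.

\emph{Step 5: finding the lists.} By \eqref{eq:list}, a random list has $\err(\mathbf u)^2\le2\bar\Delta^2$ with probability at least $1/2$. For each $\mathbf u$, draw $\lceil\log(2|U|^{3N}/\pi)\rceil$ lists, estimate $\err(\mathbf u)^2$ for each of them to within $\bar\Delta^2$, and keep the list with the smallest estimate. The quantity to be estimated is the mean of a variable in $[0,4]$. For given $(\mathbf w^1,\mathbf w^3)$, this variable is a Lipschitz function of $|Y|^{2N}|Q|^2$ probabilities, which can themselves be estimated by sampling. Since $1/\bar\Delta\lesssim|Y|^{3N}$, Hoeffding's inequality at both levels makes all estimates correct with probability $1-\pi/2$ at the stated cost. With probability at least $1-\pi$, all the retained lists satisfy $\err(\mathbf u)^2\le4\bar\Delta^2$.
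\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Put $\Phi_j=\|e_j\|+s_j$. For a fixed code $\code$, this number depends only on $v_1,\dots,v_j$. The absolute values of the coefficients in \eqref{eq:decode} add up to at most $\sum_j\theta^{-2-(L-j)}\le2\theta^{-L-1}$, and each measure $\nu_{v,i}P_h$ has norm at most $\Gamma^2$. Since $\Gamma\le1/(8\theta)$, we get $\Phi_0\le\theta^{-L-3}$. Both bounds also hold for the code $0$.

We prove by induction on $j$ that, for all $v_1,\dots,v_{j-1}$ and every controller $\Con$,
\begin{equation}\label{eq:halve}
\sum_{v_j\in\Con_\ell}\Phi_j\le\tfrac12\Phi_{j-1}.
\end{equation}
Every block belongs to $\Con_\ell$ for some $\Con$. So the induction hypothesis gives $s_i\le\Phi_i\le2^{-i}\Phi_0$ for $i<j$. As $\|\mathbf b_i\|_1\le\|\mathbf c_i\|_1\le\theta^{-2}s_i$, the absolute values of the coefficients of
\begin{equation}\label{eq:residual}
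e_{j-1}=\mu_\code P_{v_1\cdots v_{j-1}}-\sum_{i<j}\mathbf b_i\nu_{v_i}P_{v_{i+1}\cdots v_{j-1}}
\end{equation}
add up to at most $2\theta^{-L-5}$. The table is accurate and $s_{j-1}\ge\theta^{L-1}$, so
\[
\|\mathbf c_j-e_{j-1}g_{v_j}\|_1\le2\theta^{L+2}\le\theta^2s_{j-1}\le\theta s_j .
\]
Rounding adds an error of at most $\theta s_j$. Hence $\|\mathbf b_j-e_{j-1}g_{v_j}\|_1\le2\theta s_j$. By the definition of $s_j$ and by \eqref{eq:factors},
\[
s_j\le\theta\max\{\|\mathbf c_j\|_1,s_{j-1}\}\le\theta\Gamma\Phi_{j-1}.
\]
Now write
\[
e_j=e_{j-1}(P_{v_j}-\widehat P_{v_j})+(e_{j-1}g_{v_j}-\mathbf b_j)\,\nu_{v_j}.
\]
The second term has norm at most $2\theta\Gamma s_j\le s_j$. Therefore
\[
\Phi_j\le\|e_{j-1}(P_{v_j}-\widehat P_{v_j})\|+2\theta\Gamma\Phi_{j-1}.
\]
Sum over the $|Y|^\ell$ blocks of $\Con_\ell$, and use \eqref{eq:contract} and $2\theta\Gamma|Y|^\ell\le1/4$. This proves \eqref{eq:halve}. Applying it for $j=L,\dots,1$ to the continuations of $\Con$ gives the inequality of the lemma.

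We have $\|\beta_j\|_1\le r\|\mathbf c_j\|_1/(\theta s_j)\le r\theta^{-3}$. Also $\theta^{L-\sum_jn_j}=s_L\le\Phi_0\le\theta^{-L-3}$, so $\sum_jn_j\le2L+3$. Thus $\code'$ is a code. Finally, $s_j/s_L=\prod_{i>j}\theta^{n_i-1}$, so \eqref{eq:residual} with $j=L+1$ reads $e_L=\mu_\code P_{\mathbf v}-s_L\mu_{\code'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\eta=4\Gamma2^{-L}$, so that $\eta\le\ve/(8\Gamma^2T^2)$. Fix a controller $\Con$.

\emph{Step 1: tracking the unnormalized filter.} For a history $h$ with $z(h)=(\code,v)$, let $\alpha(h)$ be the product of the numbers $s_L$ over the completed frames of $h$, and put $\tilde\mu_h=\alpha(h)\mu_\code P_v$. The factor $\alpha(h)$ is used only in the analysis and is not stored by the model. For $n\ge1$, let
\[
E_n=\sum_{h\mathbf v\in\Con_{n\ell L}}\big(\|\tilde\mu_hP_{\mathbf v}-\tilde\mu_{h\mathbf v}\|+\alpha(h\mathbf v)\big),
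\]
where $\mathbf v$ denotes the last frame. Telescoping over the frames and applying Lemma \ref{lem:bounded} once to each term gives
\begin{equation}\label{eq:telescope}
\sum_{h\in\Con_t}\|\tilde\mu_h-\mu_0P_h\|\le\Gamma\sum_{1\le n\le t/(\ell L)}E_n .
\end{equation}
Lemma \ref{lem:round} gives
\[
E_{n+1}\le2^{-L}\sum_{h\in\Con_{n\ell L}}\big(\|\tilde\mu_h\|+\alpha(h)\big).
\]
Suppose that $0\le n<T$ and $E_1,\dots,E_n\le\eta$. Then $\sum_h\alpha(h)\le1$. By \eqref{eq:telescope} and Lemma \ref{lem:bounded}, $\sum_h\|\tilde\mu_h\|\le2\Gamma+\Gamma T\eta\le2\Gamma+1$. Hence $E_{n+1}\le\eta$. It follows that, for all $t\le T$,
\begin{equation}\label{eq:track}
\sum_{h\in\Con_t}\|\tilde\mu_h-\mu_0P_h\|\le\Gamma T\eta,\qquad\sum_{h\in\Con_t}\alpha(h)\le|Y|^{\ell L}.
\end{equation}

\emph{Step 2: equivalence.} For a nonnegative vector $a$ and any real vector $b$,
\begin{equation}\label{eq:normalize}
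\big\|a-\|a\|_1\langle b\rangle\big\|_1\le\|a-b_+\|_1+\big|\|b_+\|_1-\|a\|_1\big|\le2\|a-b\|_1 .
\end{equation}
The estimates that define $\mathsf p$ and $H$ have $\ell_1$ error at most $\theta^L$. Indeed, they have at most $r/\theta$ coordinates, and the absolute values of the coefficients of $\mu_\code$ add up to at most $2\theta^{-L-1}$.

For $h\in\Con_t$ and $u=\Con(h)$, apply \eqref{eq:normalize} with $a=(\bP(h(u,y)))_y$, and with $b$ equal to $\alpha(h)$ times the estimate that defines $\mathsf p(\cdot\mid z(h),u)$. By \eqref{eq:track} and Lemma \ref{lem:bounded},
\begin{align*}
\sum_{h\in\Con_t}\sum_y\big|\bP(h(u,y))-\bP(h)\,\mathsf p(y\mid z(h),u)\big|&\le2\big(\Gamma^2T\eta+\theta^L|Y|^{\ell L}\big)\\
&\le4\Gamma^2T\eta .
\end{align*}
In the same way,
\[
\sum_{h\in\Con_t}\sum_q\big|\bP(h,q)-\bP(h)H(q\mid z(h))\big|\le4\Gamma^2T\eta .
\]
By the first bound, $\sum_{h\in\Con_t}|\bP(h)-\bP_S(h)|$ grows by at most $4\Gamma^2T\eta$ in each step, and it is zero for $t=0$. With the second bound, the sum in Definition \ref{def:equiv} is at most $4\Gamma^2T(T+1)\eta\le\ve$.

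\emph{Step 3: size.} Each $\beta_j$ has at most $2^r\binom{r\theta^{-3}+r}{r}\le(2\mathsf e(\theta^{-3}+1))^r$ possible values. The sequence $(n_j)$ has $\binom{3L+3}{L}\le2^{3L+3}$ possible values. Counting also the blocks of the code and the unfinished frame, we obtain
\[
\log|Z|\lesssim LD_0,\qquad\text{where }D_0=\ell\log(2|U||Y|)+M|Q|\,(1+\ell\log|Y|).
\]
Here $L\lesssim\log(T/\ve)$ and $\ell\lesssim\log B\,\log(2|Y|)$. The bound $M\lesssim(|Y||A|)^{8N}$, with $N\lesssim\log B$, gives \eqref{eq:D}. If $|Y|=1$, the bound $M\lesssim|Q|^2$ gives \eqref{eq:Dblind}.

\emph{Step 4: computation.} Find the lists by Lemma \ref{lem:rank}, with failure probability $\pi/2$. Each number in \eqref{eq:table} is the probability of an event in an experiment with $O(\ell L)$ simulator calls. The number of entries and the inverse of the required accuracy are both $2^{O(LD_0)}$. By Hoeffding's inequality and a union bound, $2^{O(LD_0)}\log(2/\pi)$ calls give an accurate table with probability at least $1-\pi/2$. Each value of $\Post$, $\mathsf p$ and $H$ is then computed from the table in a number of operations polynomial in $r$, $\ell L$ and $|Y|$. If an inaccurate table makes the procedure leave the set of codes, we stop and report failure. Enlarging $c$ gives the stated bound.
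\end{proof}

\end{document}
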